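# Two-Stage Regression over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage regression learns a dynamical system by denoising features with an arbitrary supervised learner and then fitting a linear operator by ridge regression. The guarantee of Hefny, Downey and Gordon covers one application of this operator. It is of order $\epsilon^{1/4}$, where $\epsilon$ combines first-stage and sampling error. We show that $k$ applications of the same estimator have error $O(k\epsilon+\sqrt k\,\tau)$, where $\tau$ measures what the instrument omits and vanishes for the full history of a stationary process. No eigenvalue bound, spectral gap or finite dimension is needed. When first-stage error dominates, the bound is minimax optimal up to an absolute constant. For well-conditioned discrete systems whose states are covered by the training distribution, we also give a filter whose error is $O(\epsilon\log(1/\epsilon))$ at all times. The usual recursive filter can diverge on such systems.

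## 1 Introduction

Hefny, Downey and Gordon [1] reduce dynamical system learning to regression. The first stage (S1) predicts features of the future from the past. The second stage (S2) fits an operator $W$ between these predictions, with ridge parameter $\lambda$. For $N$ samples, S1 error $\eta$ and $\lambda\le1$, their main theorem gives, at a fixed confidence level,

$$\|\hat W_\lambda x-Wx\|=O\big((\eta+N^{-1/2})\lambda^{-3/2}+\sqrt\lambda\big).$$

The best $\lambda$ yields $(\eta+N^{-1/2})^{1/4}$.

Inference feeds the learned operator its own output, so a one-step bound is not enough. The operator $\hat W_\lambda$ is accurate only in directions that the training states cover. A small error can move the state into other directions, where it may then grow geometrically. For filtering, [1] explicitly stops short of a guarantee.

We extend the main theorem of [1] to every horizon and make it sharp. The key observation is that the part of the state removed by ridge shrinkage is paid for by a decrease in a quadratic energy. S1 errors increase this energy only at second order. Consequently, a $\lambda$ proportional to the horizon makes errors add up instead of multiplying. We then turn the one-step bound into a filtering bound that is uniform in time.

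Section 2 sets up the problem and Section 3 reviews earlier work. Section 4 states the upper and lower bounds, and Section 5 works through examples. The proofs of the theorems are in the appendix.

## 2 A framework for multi-step inference

All spaces are separable real Hilbert spaces. We write $uu^*$ for an outer product. A scalar added to an operator denotes a multiple of the identity.

Let $(x_t,y_t,z_t)$, $1\le t\le N$, be i.i.d. inputs, outputs and instruments. Put $\bar x_t=\mathbb E[x_t\mid z_t]\in\mathcal X$ and $\bar y_t=\mathbb E[y_t\mid z_t]\in\mathcal Y$. We assume throughout that

$$\bar y_t=W\bar x_t\ \text{ for a bounded operator }W,\qquad \|\bar x_t\|,\|\bar y_t\|\le c .$$

S1 returns estimates $\hat x_t,\hat y_t$, possibly computed from the same data. With the normalization used in the proofs of [1], S2 returns

$$\hat W_\lambda=\Big(\frac1N\sum_t\hat y_t\hat x_t^*\Big)S^{-1},\qquad S=\frac1N\sum_t\hat x_t\hat x_t^*+\lambda .$$

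Let $\Sigma_x=\mathbb E\,\bar x\bar x^*$ and $\Sigma_y=\mathbb E\,\bar y\bar y^*$. We measure how well a test point is covered by

$$\|x\|_\lambda=\|(\Sigma_x+\lambda)^{-1/2}x\|,\qquad \|x\|_S=\|S^{-1/2}x\| .$$

The first norm is at most $\|\Sigma_x^{-1/2}x\|$, which is the constant hidden in the $O(\sqrt\lambda)$ term of [1]. The second can be computed from the data.

In a dynamical system with observations $o_t$, the variables are as follows.

- The input is a future feature $\psi_t=\psi(o_{t:t+f-1})$ with $\|\psi\|\le c$.
- The output is $y_t=\phi(o_t)\otimes\psi_{t+1}\in\mathcal H\otimes\mathcal X$ with $\|\phi\|\le1$.
- The instrument is a function of the history $o_{<t}$.
- The predictive state $q_t=\mathbb E[\psi_t\mid o_{<t}]$ is assumed to satisfy $\mathbb E[y_t\mid o_{<t}]=Wq_t$.

**Prediction.** Suppose $\mathcal Y=\mathcal H\otimes\mathcal X$, and let operators act on the last factor of a tensor product. Then $W$ has powers $W^k:\mathcal X\to\mathcal H^{\otimes k}\otimes\mathcal X$, and

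$$W^kq_t=\mathbb E[\phi(o_t)\otimes\cdots\otimes\phi(o_{t+k-1})\otimes\psi_{t+k}\mid o_{<t}].$$

The choice $\mathcal H=\mathbb R$, $\phi\equiv1$ is ordinary $k$-step prediction. Indicator or kernel features $\phi$ give an embedding of the joint law of the next $k$ observations. We set

$$M_k=\max_{0\le j\le k}\|W^j\|\ge1 .$$

We say that the instrument has *defect at most $\tau$* if

$$\Sigma_y\preceq I\otimes\Sigma_x+\tau^2 .$$

This always holds with $\tau=c$. For a stationary process, the full history has defect $0$, and the windows of length $J$ have defects $\tau_J$ with $\sum_J\tau_J^2\le c^2$ (Appendix A.1).

**Filtering.** Here we take a stationary process on an alphabet $\mathcal O$ of size $n$, with indicator features $\phi(o)=e_o$. Then $Wx=\sum_oe_o\otimes B_ox$, and $\hat W_\lambda$ has corresponding blocks $\hat B_o$. We assume a known vector $b$ with $\langle b,\psi\rangle=1$.

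For a word $w=w_1\cdots w_j$, let $B_w=B_{w_j}\cdots B_{w_1}$. Write $\mu=\mathbb E\psi_t$ and $q(w)=\mathbb E[\psi_{j+1}\mid o_{1:j}=w]$. The tower property gives $B_w\mu=P(w)q(w)$. We assume that for some finite $\Gamma$,

$$\sum_{|w|=j}\|B_w\|\le\Gamma\qquad\text{for all }j\ge0 .$$

This is a version of the well-conditioning assumption of [2]. For a hidden Markov model (HMM) it follows from observability alone (Section 5.1).

## 3 Related Work

The one-step problem has been studied extensively since [1]. Kernel instrumental regression was analyzed in [3], shown to be minimax optimal in [4], and treated with Hilbert-valued outputs in [5]. Black-box first stages are used in [6], and first-stage bias is reduced in [7]. These results bound the error of one fitted function and do not address its iterates. The algebra behind our one-step bound is that of Tikhonov regularization [8], with a perturbed operator. Our contribution concerns repeated application.

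Inzerilli et al. [9] obtain long-term forecasts from learned transfer operators of fully observed systems, assuming a spectral radius below one. Regularization has been used to force stability in subspace identification [10]. The non-expansiveness of stationary dynamics in $L_2$, which motivates the defect, is familiar from temporal-difference learning [11]. We are not aware of an earlier bound for iterated two-stage regression that is linear in the horizon without an eigenvalue or contraction assumption.

Hsu, Kakade and Zhang [12] prove a time-uniform filtering bound for spectral HMM learning. It requires a full-rank transition matrix and a positive lower bound on all joint transition and emission probabilities. Section 5.1 compares the rates.

Our filter is a set-membership estimator in the sense of Schweppe [13]. The idea of preventing blow-up with one convex program over a whole path appears in Golowich, Liu and Shetty [14], for models learned from logit queries. We also use a forgetting lemma modeled on the filter stability theorem of Golowich, Moitra and Rohatgi [15], from which we take the square-root potential. We prove the version we need, because our states need not come from a latent Markov chain.

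## 4 Theoretical Analysis

We require S1 to be accurate only on average over the sample. In [1] it must be accurate at every training point.

**Definition 1 (S1 error).** S1 has error $\eta$ if, with probability at least $1-\delta/2$,

$$\frac1N\sum_t\|\hat x_t-\bar x_t\|^2\le\eta^2\quad\text{and}\quad\frac1N\sum_t\|\hat y_t-\bar y_t\|^2\le\eta^2 .$$

We put $\nu=c^2\log(12N/\delta)/N$ and $\epsilon^2=\eta^2+\nu$.

**Theorem 2 (Main theorem).** *Each of the following holds with probability at least $1-\delta$, simultaneously for all $x\in\mathcal X$ and all $k\ge1$.*

*(a) If $\lambda\ge2\epsilon^2$, then*

$$\|\hat W_\lambda x-Wx\|\le2M_1(2\eta+\sqrt\lambda)\,\|x\|_\lambda .$$

*(b) If $\mathcal Y=\mathcal H\otimes\mathcal X$, the defect is at most $\tau$, and $\lambda\ge\tau^2+2\epsilon^2$, then*

$$\|\hat W_\lambda^kx-W^kx\|\le M_k\,\underbrace{\exp\Big(\frac{4(k-1)\epsilon^2}{\lambda-\tau^2}\Big)}_{\text{compounding}}\Big(\underbrace{2k\eta}_{\text{S1}}+\underbrace{\sqrt{k\lambda}}_{\text{shrinkage}}\Big)\cdot2\|x\|_\lambda .\tag{1}$$

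*In particular, $\lambda=\tau^2+4k\epsilon^2$ gives*

$$\|\hat W_\lambda^kx-W^kx\|\le2e\,M_k\,(4k\epsilon+\sqrt k\,\tau)\,\|x\|_\lambda .\tag{2}$$

*(c) Suppose instead that the samples are $N$ consecutive steps of one trajectory of a dynamical system, with $z_t=o_{<t}$. For $\lambda\ge2\epsilon^2$, bound (1) holds with $\tau=0$ and with $\|x\|_S$ in place of $2\|x\|_\lambda$. Neither stationarity nor mixing is required.*

Part (a) with $\lambda=4\epsilon^2$ improves the rate of [1] from $\epsilon^{1/4}$ to $\epsilon$. It also drops the assumptions that $W$ is Hilbert–Schmidt and that $x$ lies in the closed range of $\Sigma_x$. Part (b) does not follow by iterating (a), since $\|\hat W_\lambda-W\|$ need not be small.

For filtering, fix $\lambda=4\epsilon^2$, a bound $M\ge M_1$ and a coverage level $C\ge1$. Let $R=8MC\epsilon$ and $\hat\mu=N^{-1}\sum_t\hat x_t$. Given a word $w$ of length $L$, find $v_0,\dots,v_L\in\mathcal X$ such that, for $1\le j\le L$,

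$$\|v_0-\hat\mu\|\le R,\qquad\|v_{j-1}\|_S\le2C\langle b,v_{j-1}\rangle,\qquad\|v_j-\hat B_{w_j}v_{j-1}\|\le R\langle b,v_{j-1}\rangle .\tag{3}$$

These constraints ask for a path that nearly follows the learned dynamics and stays where they are accurate. Let $\hat q(w)$ be the projection of $v_L/\langle b,v_L\rangle$ onto the ball of radius $c$. Set $\hat q(w)=0$ if (3) is infeasible or $\langle b,v_L\rangle\le0$.

Program (3) is a second-order cone feasibility problem. Projecting onto the span of $b$, the $\hat x_t$ and the blocks of the $\hat y_t$ preserves feasibility, so the problem is finite dimensional.

**Theorem 3 (Filtering at all times).** *Let the training triples be i.i.d. from the stationary law. Put*

$$G=c\|b\|\Gamma,\qquad\beta=16n\|b\|\Gamma MC\epsilon,\qquad\pi_C=\sup_{j\ge0}\Pr\big(\|q(o_{1:j})\|_\lambda>C\big).$$

*Assume $\beta\le1/2$, and let $L=f\lceil2^{24}G^2\rceil\lceil\log_4(G/\beta^3)\rceil$. With probability at least $1-\delta$ over training, an independent test sequence satisfies, for every $t$,*

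$$\mathbb E\,\|\hat q(o_{t-L:t-1})-q_t\|\le20\,cL\,(\beta+\pi_C).$$

If $\|q_t\|_\lambda\le C$ almost surely, then $\pi_C=0$ by Jensen's inequality, and the error is $O(\epsilon\log(1/\epsilon))$. No Lipschitz filter or lower bound on observation probabilities is assumed.

Some guarantee remains without uniform coverage. If the instrument is the full history and $\dim\mathcal X=d$, then $\mathbb E\|q_t\|_\lambda^2\le d$, so $\pi_C\le d/C^2$. Taking $C=(d/\epsilon)^{1/3}$ gives error $O(d^{1/3}\epsilon^{2/3}\log(1/\epsilon))$.

We now turn to lower bounds. An *S2 procedure* is any rule, possibly randomized or nonlinear, whose training data are the S1 outputs. Call $x$ *covered* if $\|x\|_\lambda\le1$ for all $\lambda>0$.

**Theorem 4 (Lower bounds).** *Let $c=1$, and fix any S2 procedure.*

*(a) Let $N,k\ge1$, $M\ge2$ and $\eta,\tau\ge0$. There is a problem with $\mathcal H=\mathbb R$, $\sup_j\|W^j\|\le M$, S1 error $\eta$ and defect at most $\tau$, and a covered $x$, for which the estimate of $W^kx$ errs by at least*

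$$\tfrac1{48}\min\big\{1,\;M(k\eta+\sqrt{k-1}\,\tau)\big\}$$

*with probability at least $1/2$.*

*(b) For large $N$, there is a problem with $\eta=0$ and $\|W\|=1$ for which, with probability at least $1/3$, the estimate of $Wx$ errs by at least $\frac12\sqrt{(\log N)/N}$ at some covered $x$.*

*(c) Let $0<\eta\le1$, and suppose the procedure filters from at most $1/\eta$ recent observations. There is a two-state Markov chain with $\Gamma,C\le2$, $\pi_C=0$ and S1 error $\eta$ on which its expected state error is at least $\eta/8$.*

Thus, when $\eta^2\ge\nu$, the minimax $k$-step error is of order $M(k\eta+\sqrt{k-1}\,\tau)$ as long as this quantity is at most one. Ridge regression attains it.

## 5 Examples

### 5.1 HMMs with an arbitrary transition matrix

Consider a stationary HMM with $d$ hidden states $s_t$, transition matrix $T$ and emission matrix $O$. Suppose $O$ has $d$-th singular value $\sigma>0$, and every hidden state has stationary probability at least $p_{\min}>0$. Use $\psi_t=e_{o_t}$ and $z_t=o_{t-1}$, so that $c=1$ and $\|b\|=\sqrt n$.

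**Conditioning.** We have $B_o=OA_oO^+$ with $A_o=T\operatorname{diag}(O_{o,\cdot})$. Column $s$ of $OA_w$ has $\ell_1$ norm $P(w\mid s_1=s)$. Hence $\|B_w\|\le\sigma^{-1}\sum_sP(w\mid s_1=s)$, and we may take $\Gamma=M=d/\sigma$.

**Coverage.** Let $\Pi$ be the diagonal matrix of stationary probabilities. The posterior of $s_{t-1}$ given $o_{t-1}$ has second moment

$$\Lambda=\Pi O^*\operatorname{diag}(1/P(o))\,O\Pi\succeq\sigma^2p_{\min}^2 .$$

Now $\Sigma_x=OT\Lambda(OT)^*$, and $q_t=OTu$ for a probability vector $u$. Therefore $\|q_t\|_\lambda\le\|\Lambda^{-1/2}u\|\le1/(\sigma p_{\min})$.

**S1 error.** Let S1 average within each value of $z$, and condition on the instruments. Each mean square in Definition 1 has expectation at most $n/N$. Changing one sample in a cell of size $N_z$ changes its square root by at most $2/\sqrt{NN_z}$. McDiarmid's inequality gives $\eta=\sqrt{n/N}\,\big(1+\sqrt{2\log(4/\delta)}\big)$.

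Theorem 3 now bounds the filtering error, at all times, by

$$\operatorname{poly}(n,1/\sigma,1/p_{\min})\;N^{-1/2}\log^{3/2}(N/\delta).$$

The matrix $T$ may be singular, sparse, periodic or reducible.

For comparison, [12] obtains KL error $\varepsilon$ from a sample size proportional to $\varepsilon^{-4}\sigma_d(P_{2,1})^{-4}$, where $P_{2,1}$ is the matrix of pair probabilities. Through Pinsker's inequality this is an $L_1$ rate of $N^{-1/8}$. Their KL criterion is stronger than ours, and their dependence on $n$ is milder.

### 5.2 When errors do compound

**Regularization must grow with the horizon.** Let $W=1$ and $\lambda\le\eta/2$, and put $s=2\lambda/\eta$. Take $\bar x=\bar y=\hat x=s$ and $\hat y=s+\eta$. Then

$$\hat W_\lambda=\frac{s(s+\eta)}{s^2+\lambda}=1+\frac{\eta^2}{4\lambda+\eta^2}.$$

So the exponential factor in (1) is real. With the one-step choice $\lambda=4\eta^2$, the error at the covered point $s$ is $8\eta\big((18/17)^k-1\big)$.

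**The recursive filter can diverge.** The filter of [1] is $\hat q_{t+1}=\hat B_{o_t}\hat q_t/\langle b,\hat B_{o_t}\hat q_t\rangle$. We show that it can fail even with exact S1 and population covariances. Let $s=\sqrt\lambda\le1/200$, $\mathcal O=\{\pm1\}$, $b=(1,0,0)$ and

$$B_o(x_0,x_1,x_2)=\tfrac12\,(x_0+ox_1,\ 12x_2+osx_0,\ osx_0).$$

In state $(1,v)$, symbol $o$ has probability $(1+ov_1)/2$ and leads to

$$v'=\frac{(12v_2+os,\ os)}{1+ov_1}.$$

The box $|v_1|\le1/4$, $|v_2|\le1/100$ is invariant. Hence $\sum_{|w|=j}\|B_w(1,v)\|\le2$ on this box. Expressing the three basis vectors through points of the box gives $\Gamma\le2+16+400$.

Since $\sum_oB_o$ fixes $(1,0,0)$, the process started there is stationary. Its predictive state for $\psi_t=(1,o_t,o_{t+1}/12)$ is $(1,v)$. The recursion gives $|v_2|\le4s/3$ and $|v_1|\le23s$. These bounds and the linear dynamics pass to the infinite history by martingale convergence.

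With $z_t=o_{t-1}$ we have $\bar x=(1,\pm s,\pm s)$, the two signs being equal. All states therefore satisfy $\|q_t\|_\lambda\le24$.

The population ridge operator is $W\Sigma_x(\Sigma_x+\lambda)^{-1}$. For a filter state $(1,\hat v)$, put $\zeta=(\hat v_1+\hat v_2)/3$ and $\gamma=1/(1+\lambda)$. Shrinkage maps this state to $(\gamma,\zeta,\zeta)$, so the update is

$$\zeta'=\frac{4\zeta+\frac23os\gamma}{\gamma+o\zeta}.$$

From the correct initial state, one step gives $|\zeta|=2s/3$. Thereafter $|\zeta'|\ge3|\zeta|/(1+|\zeta|)\ge\frac32\min\{|\zeta|,1\}$. On every observation sequence, the filter either divides by zero or has error at least $1$ for all $t\ge3+2\log(1/\lambda)$.

## 6 Conclusion

With a ridge parameter matched to the horizon, two-stage regression predicts at the optimal rate in the horizon, the S1 error, the defect and the size of the true operator powers. The same operator supports filtering at all times, at the one-step rate up to a logarithm.

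Several questions remain. For $k\ge2$ we do not determine the optimal dependence on $N$ when $\eta^2\ll\nu$. The lower bounds do not cover methods that return to the raw trajectory after S1. We have not optimized the constants in Theorem 3, and we do not know whether its logarithm is necessary.

## References

1. A. Hefny, C. Downey, G. Gordon. Supervised learning for dynamical system learning. NIPS 2015. arXiv:1505.05310.
2. Q. Liu, P. Netrapalli, C. Szepesvári, C. Jin. Optimistic MLE: a generic model-based algorithm for partially observable sequential decision making. STOC 2023.
3. R. Singh, M. Sahani, A. Gretton. Kernel instrumental variable regression. arXiv:1906.00232.
4. D. Meunier, Z. Li, T. Christensen, A. Gretton. Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653.
5. G. Baquet, G. Van Bever. Nonparametric instrumental kernel regression: the well- and misspecified setting under general link conditions. arXiv:2611.21391.
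6. Z. Wang, Y. Zhou, J. Zhu. Fast instrument learning with faster rates. arXiv:2205.10772.
7. A. Ghassami, J. Robins, A. Rotnitzky. Debiased ill-posed regression. arXiv:2505.20787.
8. H. Engl, M. Hanke, A. Neubauer. *Regularization of Inverse Problems.* Kluwer, 1996.
9. P. Inzerilli, V. Kostic, K. Lounici, P. Novelli, M. Pontil. Consistent long-term forecasting of ergodic dynamical systems. arXiv:2312.13426.
10. T. Van Gestel, J. Suykens, P. Van Dooren, B. De Moor. Identification of stable models in subspace identification by using regularization. IEEE Trans. Automatic Control, 2001.
11. J. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. IEEE Trans. Automatic Control, 1997.
12. D. Hsu, S. Kakade, T. Zhang. A spectral algorithm for learning hidden Markov models. arXiv:0811.4413.
13. F. Schweppe. Recursive state estimation: unknown but bounded errors and system inputs. IEEE Trans. Automatic Control, 1968.
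14. N. Golowich, A. Liu, A. Shetty. Provably learning from modern language models via low logit rank. arXiv:2512.09892.
15. N. Golowich, A. Moitra, D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.
16. J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
17. S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. Statist. Probab. Lett., 2017.

## A Proofs

### A.1 Proof of the Main Theorem

We begin with a matrix Chernoff bound. The method is Tropp's [16], with the dimension removed by subtracting the identity, in the spirit of [17]. We use the following consequence of Lieb's theorem [16, Corollary 3.3]. For a fixed symmetric matrix $H$ and a random symmetric matrix $A$,

$$\mathbb E\operatorname{tr}e^{H+A}\le\operatorname{tr}\exp(H+\log\mathbb Ee^A).$$

**Lemma A.1.** *Let $\zeta_1,\dots,\zeta_N$ be adapted vectors of norm at most $c$. Put $U=N^{-1}\sum_t\zeta_t\zeta_t^*$ and $V=N^{-1}\sum_t\mathbb E_{t-1}\zeta_t\zeta_t^*$. For fixed $\theta\in(0,1]$, each of*

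$$U\preceq(1+\theta)(V+\nu/\theta),\qquad V\preceq(1+\theta)(U+\nu/\theta)$$

*fails with probability at most $\delta/4$.*

*Proof.* First suppose the dimension is finite. Let $A_t=\zeta_t\zeta_t^*/c^2$ and $s=\pm\theta$. By convexity, $e^{sA_t}\preceq I+(e^s-1)A_t$, so $\log\mathbb E_{t-1}e^{sA_t}\preceq(e^s-1)\mathbb E_{t-1}A_t$. Set

$$H=\sum_t\big(sA_t-(e^s-1)\mathbb E_{t-1}A_t\big).$$

Applying the cited inequality conditionally, one term at a time, gives $\mathbb E\operatorname{tr}(e^H-I)\le0$.

The matrix $H$ is a difference of two positive semidefinite matrices, each of trace at most $2N$. Its negative eigenvalues therefore sum to at least $-2N$. It follows that $\operatorname{tr}(e^H-I)\ge e^{\lambda_{\max}(H)}-1-2N$, and so $\mathbb Ee^{\lambda_{\max}(H)}\le3N$. By Markov's inequality, with probability at least $1-\delta/4$,

$$sU-(e^s-1)V\preceq\nu .$$

The two claims follow from $e^\theta-1\le\theta(1+\theta)$ and $1-e^{-\theta}\ge\theta/(1+\theta)$.

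In infinite dimension, compress to the first $d$ vectors of an orthonormal basis. The failure events increase with $d$, and their union is the failure event of the full inequality. ∎

Let $\bar X,\hat X,\bar Y,\hat Y$ be the operators on $\mathbb R^N$ whose columns are $\bar x_t,\hat x_t,\bar y_t,\hat y_t$, each divided by $\sqrt N$. Then

$$\bar Y=W\bar X,\qquad S=\hat X\hat X^*+\lambda,\qquad \hat W_\lambda=\hat Y\hat X^*S^{-1}.$$

On the event of Definition 1, $E_x=\hat X-\bar X$ and $E_y=\hat Y-\bar Y$ have operator norm at most $\eta$. The next lemma is deterministic on that event.

**Lemma A.2 (Energy bound).** *For all $x$,*

$$\|(\hat W_\lambda-W)x\|\le M_1(2\eta+\sqrt\lambda)\|x\|_S .\tag{4}$$

*If $\mathcal Y=\mathcal H\otimes\mathcal X$ and $\hat Y\hat Y^*\preceq a\,(I\otimes S)$ for some $a\ge1$, then for all $x$ and $k$,*

$$\|\hat W_\lambda^kx-W^kx\|\le M_k\,a^{(k-1)/2}(2k\eta+\sqrt{k\lambda})\|x\|_S .\tag{5}$$

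*Proof.* Define

$$u_j=\hat W_\lambda^jx,\qquad g_j=\hat X^*S^{-1}u_j,\qquad r_j=\lambda S^{-1}u_j .$$

All operators act on the last tensor factor, which does not change their norms. Direct substitution gives

$$u_j=\hat Xg_j+r_j,\qquad u_{j+1}=\hat Yg_j,\qquad\|u_j\|_S^2=\|g_j\|^2+\|r_j\|^2/\lambda .\tag{6}$$

Since $\hat Y=W\hat X-WE_x+E_y$, we obtain

$$u_{j+1}-Wu_j=E_yg_j-W(E_xg_j+r_j).\tag{7}$$

The case $j=0$ of (6) and (7) proves (4).

The hypothesis on $\hat Y$ says that $\|S^{-1/2}\hat Y\|^2\le a$, so $\|u_{j+1}\|_S^2\le a\|g_j\|^2$. Together with (6), this gives $\|g_j\|\le a^{j/2}\|x\|_S$ and

$$a^{-j}\|r_j\|^2/\lambda\le a^{-j}\|u_j\|_S^2-a^{-j-1}\|u_{j+1}\|_S^2 .$$

Summing over $j<k$ yields $\sum_{j<k}\|r_j\|^2\le\lambda a^{k-1}\|x\|_S^2$.

Finally, $u_k-W^kx=\sum_{j<k}W^{k-1-j}(u_{j+1}-Wu_j)$. By (7), the $j$-th term has norm at most $M_k(2\eta\|g_j\|+\|r_j\|)$. Cauchy–Schwarz applied to $\sum_j\|r_j\|$ gives (5). ∎

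*Proof of Theorem 2.* Set $\theta=2\epsilon^2/(\lambda-\tau^2)\le1$, with $\tau=0$ in this formula for parts (a) and (c). We use the elementary inequality

$$(A+E)(A+E)^*\preceq(1+\theta)\big(AA^*+\|E\|^2/\theta\big).\tag{8}$$

(a) Lemma A.1 for the $\bar x_t$, followed by (8), gives

$$\Sigma_x\preceq(1+\theta)^2(\hat X\hat X^*+\epsilon^2/\theta).\tag{9}$$

Since $\epsilon^2/\theta\le\lambda/2$, we get $\Sigma_x+\lambda\preceq4S$. Hence

$$\|x\|_S\le2\|x\|_\lambda .\tag{10}$$

Now apply (4).

(b) Use (8) and Lemma A.1 for the $\bar y_t$, then the defect bound, and then (9):

$$\hat Y\hat Y^*\preceq(1+\theta)^2(\Sigma_y+\epsilon^2/\theta)\preceq(1+\theta)^4\,I\otimes(\hat X\hat X^*+\tau^2+2\epsilon^2/\theta)=(1+\theta)^4\,I\otimes S .$$

Apply (5) with $a=(1+\theta)^4$, for which $a^{(k-1)/2}\le e^{2(k-1)\theta}$, and then apply (10). The total failure probability is at most $\delta/2+\delta/4+\delta/4$.

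(c) Here $\bar x_t=q_t$. Let $\zeta_t=\phi(o_t)\otimes q_{t+1}$, which is determined by $o_{\le t}$ and satisfies $\mathbb E_{t-1}\zeta_t=\bar y_t$. Jensen's inequality gives $\bar Y\bar Y^*\preceq V$. Since $\phi\phi^*\preceq I$, we also have $U\preceq I\otimes(\bar X\bar X^*+c^2/N)$. As $c^2/N\le\nu/\theta$, Lemma A.1 yields

$$\bar Y\bar Y^*\preceq(1+\theta)\,I\otimes(\bar X\bar X^*+2\nu/\theta).$$

Two applications of (8) give $\hat Y\hat Y^*\preceq(1+\theta)^3I\otimes S$, and (5) completes the proof. ∎

*The defect of a window.* For a stationary process, let $q_t^J=\mathbb E[\psi_t\mid o_{t-J:t-1}]$ and $\Sigma^J=\mathbb E\,q_t^J(q_t^J)^*$. With this window as instrument, $\bar y_t$ is a conditional expectation of $\phi(o_t)\otimes q_{t+1}^{J+1}$. Hence $\Sigma_y\preceq I\otimes\Sigma^{J+1}$. For $J=\infty$ this gives defect zero.

For finite $J$, the sequence $(q_t^J)_J$ is a martingale. Orthogonality of its increments gives $\Sigma^{J+1}\preceq\Sigma^J+\tau_J^2$ with $\tau_J^2=\mathbb E\|q_t^{J+1}-q_t^J\|^2$, and also $\sum_J\tau_J^2\le c^2$.

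### A.2 Proof of Theorem 3

We first compare $\hat q(w)$ with the exact window state $q(w)$. We then compare $q(w)$ with the state given the whole history. Note that $c\|b\|\ge1$ and $\Gamma\ge1$, so $G\ge1$.

The average of the $\bar x_t$ has expected distance at most $\sqrt\nu$ from $\mu$. By McDiarmid's inequality, this distance exceeds $(1+\sqrt2)\sqrt\nu$ with probability at most $\delta/(12N)$. Combining this with (4) and (10), with probability at least $1-\delta$ we have, for all $x$ and $o$,

$$\|\hat\mu-\mu\|\le3\epsilon\le R,\qquad\|(\hat B_o-B_o)x\|\le4M\epsilon\|x\|_S,\qquad\|x\|_S\le2\|x\|_\lambda .\tag{11}$$

**Lemma A.3 (Error within a window).** *Under (11), for every $L$,*

$$\mathbb E\|\hat q(o_{1:L})-q(o_{1:L})\|\le4c\big((1+\beta)^{L+1}-1\big)+2cL\pi_C .$$

*Proof.* For a word $w$ of length $j$, let $e(w)$ be the supremum of $\|v_j-B_w\mu\|$ over solutions of (3) for $w$. Put $e(w)=0$ if there is no solution. A prefix of a solution solves the program for the corresponding prefix of $w$. By (3) and (11), every solution therefore satisfies

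$$\|v_i-B_{w_i}v_{i-1}\|\le2R\langle b,v_{i-1}\rangle\le2R\big(P(w_{1:i-1})+\|b\|\,e(w_{1:i-1})\big).$$

Telescoping with the true operators, and using $\|v_0-\mu\|\le2R$, gives

$$e(w)\le2R\|B_w\|+2R\sum_{i=1}^j\|B_{w_{i+1:j}}\|\big(P(w_{1:i-1})+\|b\|\,e(w_{1:i-1})\big).$$

The residuals may depend on the entire word. This does no harm, because we have bounded their effect by operator norms.

Let $F_j=1+\|b\|\sum_{|w|=j}e(w)$. Sum the last inequality over $w$, treating the prefix, the symbol $w_i$ and the suffix separately. Since $\beta=2n\|b\|\Gamma R$, we get

$$F_j\le1+\beta+\beta\sum_{i<j}F_i .$$

By induction, $F_j\le(1+\beta)^{j+1}$.

Now let $w$ be a feasible word of length $L$ with $P(w)>0$. We claim that

$$P(w)\|\hat q(w)-q(w)\|\le4c\|b\|\,e(w).$$

If $\|b\|e(w)\ge P(w)/2$, this holds because both states have norm at most $c$. Otherwise $\langle b,v_L\rangle>P(w)/2$ and

$$\|v_L-\langle b,v_L\rangle q(w)\|\le(1+c\|b\|)\,e(w)\le2c\|b\|\,e(w).$$

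Dividing by $\langle b,v_L\rangle$ proves the claim, since projection onto the ball cannot increase the error. Feasible words thus contribute at most $4c(F_L-1)$ to the expectation.

If $\|q(w_{1:j})\|_\lambda\le C$ for all $j<L$, then (11) shows that $v_j=B_{w_{1:j}}\mu$ solves (3). Infeasible words therefore have total probability at most $L\pi_C$. ∎

The next lemma drives forgetting. If a martingale always makes a fixed fraction of its remaining movement in the next step, then the remaining movement decays geometrically.

**Lemma A.4.** *Let $(Z_i)$ be a real martingale for a filtration of finite $\sigma$-fields, the first of which is trivial. Put $D_i=\sup_{s\ge i}\mathbb E_i|Z_s-Z_i|$. Suppose that $D_i\le G\,\mathbb E_i|Z_{i+1}-Z_i|$ for all $i$, where $G\ge1$. Then, with $\ell=\lceil2^{24}G^2\rceil$, every integer $h\ge0$ satisfies*

$$\mathbb E\sqrt{D_{h\ell}}\le2^{-h}\sqrt{D_0}.$$

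*Proof.* By conditioning, it suffices to treat $h=1$. The supremum defining $D_i$ is an increasing limit. Monotone convergence and the triangle inequality therefore give $\mathbb E_iD_j\le2D_i$ for $j\ge i$. This settles the case $D_0=0$. Otherwise, shift and scale so that $Z_0=0$ and $D_0=1$.

Let $A$ be the event that $D_i>1/32$ for all $i<\ell$. We show that $\Pr(A)\le1/32$.

Let $H_a$ be the Huber function, equal to $u^2$ for $|u|\le a$ and to $2a|u|-a^2$ otherwise. Comparing second derivatives shows that, for $|z|\le64$,

$$H_{128}(z+u)-H_{128}(z)-H_{128}'(z)\,u\ge H_{64}(u).$$

The process $H_{128}(Z_i)$ is a submartingale. On $\{D_i>1/32,\ |Z_i|\le64\}$, Jensen's inequality bounds its conditional increment below by

$$H_{64}(\mathbb E_i|Z_{i+1}-Z_i|)\ge(32G)^{-2}.$$

Consequently,

$$\frac{\ell}{(32G)^2}\Pr\Big(A,\ \max_{i\le\ell}|Z_i|\le64\Big)\le\mathbb EH_{128}(Z_\ell)\le256\,\mathbb E|Z_\ell|\le256 .$$

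The probability on the left is thus at most $1/64$. Doob's inequality gives $\Pr(\max_{i\le\ell}|Z_i|>64)\le1/64$. Hence $\Pr(A)\le1/32$.

On $A^c$, condition at the first $i$ with $D_i\le1/32$. This gives $\mathbb E[D_\ell;A^c]\le1/16$. By Cauchy–Schwarz,

$$\mathbb E\sqrt{D_\ell}\le\sqrt{1/16}+\sqrt{\Pr(A)\,\mathbb ED_\ell}\le\tfrac14+\tfrac14 .\qquad∎$$

**Lemma A.5 (Forgetting).** *If $L=f\ell h$, then $\mathbb E\|q_{L+1}-q(o_{1:L})\|\le4c\,(G4^{-h})^{1/3}$.*

*Proof.* Fix the history $o_{\le0}$, and let $P'$ be the conditional law of $o_1,o_2,\dots$. For almost every history and all words $w$, we have $P'(w)=0$ whenever $P(w)=0$, and

$$B_wq_1=\sum_{w'\in\mathcal O^f}P'(ww')\,\psi(w').$$

In particular, $P'(w)=\langle b,B_wq_1\rangle$. The same identities hold for $\mu$ and $P$.

Work under $P$, and write $w=o_{1:j}$. Then $Z_j=P'(w)/P(w)$ is a martingale. Define

$$\Delta_j=\frac{B_wq_1}{P(w)}-Z_j\,q(w).$$

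Substituting the identities above gives, for $s\ge j$,

$$\Delta_j=\mathbb E_j[(Z_{j+f}-Z_j)\psi_{j+1}],\qquad\mathbb E_j|Z_s-Z_j|=\sum_{|w'|=s-j}|\langle b,B_{w'}\Delta_j\rangle| .$$

With $D_j=\sup_{s\ge j}\mathbb E_j|Z_s-Z_j|$, it follows that

$$\|\Delta_j\|\le cD_j,\qquad D_j\le\|b\|\Gamma\|\Delta_j\|\le G\,\mathbb E_j|Z_{j+f}-Z_j| .$$

Lemma A.4 applies to $(Z_{if})_i$. Since $D_0\le2$, it gives $\mathbb E_P\sqrt{D_L}\le2^{-h}\sqrt2$.

Now take $w=o_{1:L}$. When $P'(w)>0$, the full-history state is $q_{L+1}=B_wq_1/P'(w)$, so $\Delta_L=Z_L(q_{L+1}-q(w))$. When $P'(w)=0$, we have $\Delta_L=0$. Thus $\|\Delta_L\|\le2cZ_L$, and on $\{Z_L\le K\}$ we get $\|\Delta_L\|\le c\sqrt{2KD_L}$. Therefore

$$\mathbb E_{P'}\|q_{L+1}-q(w)\|=\mathbb E_P\|\Delta_L\|\le2c\sqrt K\,2^{-h}+2c\,P'(Z_L>K).$$

The event $Z_L>K$ implies $KP(w)<c\|b\|\|B_w\|$. This set of words does not depend on the history, and its $P$-probability is at most $G/K$. Averaging over the history bounds the error by $2c\sqrt K\,2^{-h}+2cG/K$. Choose $K=(2^hG)^{2/3}$. ∎

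For the $L$ of Theorem 3, the bound in Lemma A.5 is at most $4c\beta$. If $(L+1)\beta\le1$, then Lemmas A.3 and A.5, with stationarity, bound the total error at any time by

$$8c(L+1)\beta+2cL\pi_C+4c\beta\le20cL(\beta+\pi_C).$$

If $(L+1)\beta>1$, the trivial bound $2c$ suffices. This proves Theorem 3. ∎

### A.3 Proof of Theorem 4

(a) Suppose two problems have the same law of S1 outputs and have targets at distance $r$. Then any procedure errs by at least $r/2$, with probability at least $1/2$, on one of them. We give two such pairs.

*The term in $\eta$.* Let $A=\operatorname{diag}(1/M,1)$. For $\rho\in[1/2,1]$, define

$$U_\rho e_1=\rho e_2,\qquad U_\rho e_2=e_1,\qquad W_\rho=AU_\rho A^{-1}.$$

Then $\|W_\rho^j\|\le M$ for all $j$. Let $(\bar x,\bar y)$ equal $(Ae_1/\rho,\ Ae_2)$ or $(Ae_2,\ Ae_1)$ with equal probability. These vectors have norm at most one and satisfy $\bar y=W_\rho\bar x$. Also $\Sigma_y=A^2/2\preceq\Sigma_x$, so the defect is zero.

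Compare $\rho=1$ with $\rho=1-p$, where $p=\min\{M\eta/2,\ 1/(2k)\}$. In both problems, let S1 output the values for $\rho=1$. Its error is at most $2p/M\le\eta$.

Take $x=Ae_i/\sqrt2$, with $i=1$ for odd $k$ and $i=2$ for even $k$. This point is covered in both problems, and $W_\rho^kx=\rho^{\lceil k/2\rceil}e_2/\sqrt2$. The targets are at least $kp/(4\sqrt2)$ apart. This forces an error of at least $\min\{1,Mk\eta\}/24$.

*The term in $\tau$.* Let $k\ge2$ and $\tau>0$. Put $\rho=1-1/k$ and $s=\min\{1,\sqrt k\,\tau\}$. For $a\in\{0,M/2\}$, define

$$W_ae_1=\rho e_1+e_2/k,\qquad W_ae_2=ae_3,\qquad W_ae_3=e_3 .$$

Each column of $W_a^j$ has $\ell_1$ norm at most $M/2$, so $\|W_a^j\|\le M$. Let $\bar x=x=se_1$, and let S1 be exact. Then $x$ is covered, and $\bar y$ does not depend on $a$. The defect is at most $\tau$ because

$$\bar y^*(\Sigma_x+\tau^2)^{-1}\bar y\le\rho^2+1/k\le1 .$$

The third coordinate of $W_a^kx$ is $as(1-\rho^{k-1})\ge as/2$. This forces an error of at least $Ms/8$.

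The larger of the two errors gives the stated bound.

(b) Let $d=\lceil2N/\log N\rceil$, and let $\bar x$ be uniform on $e_1,\dots,e_d$. Let $W$ be diagonal with independent uniform signs, and let S1 be exact.

The number of indices missing from the sample has mean $d(1-1/d)^N$, which tends to infinity. Its variance is at most its mean, because the indicators are negatively correlated. So some index is missing with probability tending to one.

For the first missing index $i$, the sign $W_{ii}$ is independent of the data. At the covered point $e_i/\sqrt d$, the error is at least $d^{-1/2}$ with conditional probability at least $1/2$. Averaging over the signs yields a fixed $W$ as claimed.

(c) Compare the stationary two-state chains with flip probabilities $0$ and $p=\eta/4$, both with uniform marginals. Use $\psi_t=e_{o_t}$ and $z_t=o_{t-1}$. If $T$ is the transition matrix, then $q_t=Te_{z_t}$ and $\Sigma_x=T^2/2$, so $C=\sqrt2$ suffices. Section 5.1 gives $\Gamma\le2$.

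In both problems let S1 output $e_z$ and $e_z\otimes e_z$. Its error is at most $4p=\eta$, and its outputs have the same law in both. Each of the two constant windows has probability at least $3/8$ in both problems. On such a window the true states differ by $\sqrt2\,p$. The two expected errors therefore sum to at least $\frac34\sqrt2\,p\ge p$, so one of them is at least $\eta/8$. ∎
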